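\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\noi}{\noindent}
\newcommand{\qed}{\hfill $\blacksquare$}

\begin{document}

\title{On Condorcet winners in spatial majority voting with an even number of voters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns spatial majority voting with an {\em even} number of voters whose pay-offs are continuously differentiable and strictly concave. Bhattacharya and Ciardiello (2022) showed that if the core is a single interior policy, ideal for at most one voter, then this policy is not a Condorcet winner. We give a direct proof, a few lines long, which treats all dimensions together and needs no lemma. Beyond elementary calculus, it uses only that a non-zero polynomial has finitely many roots, and that among $2n-1$ non-zero numbers some $n$ have the same sign.
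\end{abstract}

\noi {\em Keywords:} Spatial voting; Majority rule; Core; Condorcet winner.

\section{Introduction}

\noi In spatial majority voting with smooth and strictly concave pay-offs, the parity of the electorate matters. With an odd number of voters, a policy which nothing beats must itself beat every other policy (Cox, 1987, p.~411). With an even number, Bhattacharya and Ciardiello (2022) found the reverse: a unique unbeaten policy, if it is interior and ideal for at most one voter, always fails to beat some other policy.

In this note we give a simpler proof of their result. The original proof is by contradiction. It derives a lemma on induced ideal points from single-peakedness along lines, and disposes of dimension one separately. In higher dimensions it decomposes a ball into diameters, passes to a full-dimensional family of diameters associated with one pair of voters, and applies a theorem of He and Xu (2013) on the uniqueness of supporting hyperplanes.\footnote{The result appears again in the discussion paper Bhattacharya and Ciardiello (2024), and is quoted as Proposition $0'$ in Bhattacharya and Ciardiello (2026). We have not seen the proof in the discussion paper; our comparison is with the 2022 proof.} We need none of these steps. We take one line through the policy which is orthogonal to no non-zero gradient, and observe that at least half of the voters gain from a small move in one of its two directions.

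The device itself is not ours. Counting the voters who gain along a direction and along its opposite is a standard argument in the literature on gradient conditions for the core, which begins with Plott (1967); for these conditions see also McKelvey and Schofield (1987), Chapter 5 of Austen-Smith and Banks (1999) and Duggan (2018). The closest earlier fact is that, with an odd number of voters, an interior core point is some voter's ideal point (see Remark 3). A line which fails to be tangent to an upper contour set also supplies the final contradiction in the original proof. What we add is the observation that, if the line is chosen at the outset, the classical count gives the whole result.

Section 2 fixes the setting. Section 3 contains the result, its proof and some remarks. Section 4 concludes with examples concerning the assumptions.

\section{Preliminary definitions and notation}

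\noi We keep the setting of Bhattacharya and Ciardiello (2022). A {\em voting situation} $G=(Z,N,(u_i)_{i\in N})$ consists of a compact, convex and full-dimensional set of policies $Z\subseteq\R^k$, where $k\geq 1$, a finite set of voters $N$, and a continuously differentiable, strictly concave pay-off function $u_i:Z\to\R$ for each voter. The {\em ideal point} $\bar x_i$ is the policy at which $u_i$ attains its maximum over $Z$.

\begin{Def}[Domination]
For $x,y\in Z$ we write $x\succ y$, and say that $x$ beats $y$, when $u_i(x)>u_i(y)$ for more than $|N|/2$ voters $i$.
\end{Def}

\begin{Def}[Core and Condorcet Winner]
The core $K$ consists of the policies which no policy beats. A Condorcet winner is a policy which beats every other policy.
\end{Def}

\noi Two strict majorities always overlap, so $x\succ y$ excludes $y\succ x$. In particular, if $z$ is a Condorcet winner then $K=\{z\}$.

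\section{The result and some discussion}

\noi The following is Proposition 1 of Bhattacharya and Ciardiello (2022), with the same hypotheses and the same conclusion.

\medskip
\noi {\bf Proposition 1} {\em Let $G$ be a voting situation with $|N|=2n$, $n\geq 1$. Suppose that $K=\{z\}$, where $z$ is an interior point of $Z$ and is the ideal point of at most one voter. Then $z$ is not a Condorcet winner.}

\medskip
\noi {\bf Proof of Proposition 1.} Let $M=\{i\in N:\bar x_i\neq z\}$, so that $|M|\geq 2n-1$. For $i\in M$ we have $\nabla u_i(z)\neq 0$, because a stationary point of a concave function is a maximizer.

Choose a vector $v$ such that
\[
\nabla u_i(z)\cdot v\neq 0\qquad\text{for all } i\in M.
\]
For instance, $v=(1,s,\dots,s^{k-1})$ will do for all but finitely many real $s$, since each product is then a non-zero polynomial in $s$. As $|M|\geq 2n-1$, some $n$ of these products have the same sign. Replacing $v$ by $-v$ if necessary, we may take that sign to be positive.

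Now $z$ is interior, and $\nabla u_i(z)\cdot v$ is the derivative of $u_i(z+tv)$ at $t=0$. So for all small $t>0$ the point $y=z+tv$ lies in $Z$, and these $n$ voters strictly prefer $y$ to $z$. The other $n$ voters are not a majority, so $z$ does not beat $y$. \qed

\medskip
\noi The proof is complete; the remarks below only comment on it.

\medskip
\noi {\em Remark 1} Concavity served only to show that the gradients are non-zero. The same lines therefore prove the following. Let $z$ be an interior point of an arbitrary set $Z\subseteq\R^k$, and let $2n$ pay-off functions be differentiable at $z$, with at most one of their gradients vanishing there. Then arbitrarily close to $z$ there are policies which at least $n$ voters strictly prefer to $z$.

\medskip
\noi {\em Remark 2} Under the hypotheses of Proposition 1, the vote between $z$ and $y=z+tv$ is an exact tie for small $t>0$. Indeed, every voter with $\nabla u_i(z)\cdot v>0$ strictly prefers $y$, so there are exactly $n$ such voters, because $z\in K$. For each of the other $n$, strict concavity gives
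\[
u_i(y)<u_i(z)+t\,\nabla u_i(z)\cdot v\leq u_i(z).
\]

\medskip
\noi {\em Remark 3} In an electorate of $2n-1$ voters, $n$ voters do form a majority. There the same count gives the classical fact that an interior core point is somebody's ideal point (see Austen-Smith and Banks, 1999, p.~143). Proposition 1 can also be deduced from that fact. Remove the voter whose ideal point is $z$, or any voter if there is none. If $z$ were a Condorcet winner, it would keep at least $n$ of the remaining $2n-1$ votes against every other policy. It would thus be an interior core point of an odd electorate without being anybody's ideal point. Our proof does the count itself and does not rely on this fact.

\section{Concluding remarks}

\noi The proof rests on three conditions: at most one voter has ideal point $z$, the point $z$ is interior, and the pay-offs are differentiable. None of them can simply be dropped. In each example below exactly one of them fails, the pay-offs are strictly concave, and $z=0$ is a Condorcet winner, so that $K=\{0\}$.

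\medskip
\noi (a) {\em Two ideal points at $z$.} Let $Z=[-1,1]$ and $u_i(x)=-(x-\bar x_i)^2$, with two ideal points at $0$ and $n-1$ at each of $-1$ and $1$. Any $y\neq 0$ is opposed by the two voters at $0$ and by the $n-1$ voters on the other side of $0$.

\medskip
\noi (b) {\em A boundary point.} Let $Z=[0,1]^3$, and take four voters with pay-offs $f_i(x)-\|x\|^2$, where the $f_i$ are
\[
x_1-x_2-x_3,\qquad x_2-x_1-x_3,\qquad x_3-x_1-x_2,\qquad 0.
\]
Only the fourth voter has ideal point $0$. At any $y\in Z\setminus\{0\}$ at most one $f_i$ is positive, so at least three voters strictly prefer $0$ to $y$.

\medskip
\noi (c) {\em Non-differentiable pay-offs.} Let $Z=[-1,1]^2$, and take four voters with pay-offs $f_i(x)-\|x\|^2$, where the $f_i$ are
\[
x_1-|x_2|,\qquad -x_1-|x_2|,\qquad x_2-|x_1|,\qquad -x_2-|x_1|.
\]
The ideal points are $(\pm\frac12,0)$ and $(0,\pm\frac12)$. Again at most one $f_i$ is positive at any $y\neq 0$, so at least three voters strictly prefer $0$ to $y$.

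\end{document}
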